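# A Dimension-Independent Method for Smooth Games That Are Monotone after Unknown Changes of the Players' Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Variational-like inequalities describing the Nash equilibria of smooth $N$-player games on compact convex sets are studied. The game is assumed to become monotone when each player's variables are changed by an unknown Lipschitz mapping that has a convex image and is open at a linear rate. A deterministic method is constructed that reduces the gap function to $\varepsilon$ using only the values and gradients of the original losses. The number of evaluations is independent of all dimensions; it is exponential in a polynomial in $N$, $1/\varepsilon$, and a bound on the data. Neither strong monotonicity nor a zero-sum structure is required. A bound of the same type is proved for games satisfying a strong Minty condition with an unknown separable kernel. For this second class, the exponential dependence is shown to be unavoidable in dimension-independent bounds.

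**Keywords:** variational-like inequality, gap function, hidden monotone game, weakly convex function, trust region, oracle complexity

## INTRODUCTION

Equilibrium problems in economics and machine learning are often written in variables that conceal their convex structure. Such problems lead to the variational-like inequality VLI$(G,F,X)$, in which one seeks $x\in X$ with

$$G^{\mathrm T}(x)[F(y)-F(x)]\ge0\quad\forall y\in X\tag{1}$$

(see [1, 2]). Nurminskii and Shamrai [1] solve (1) by minimizing local convex majorants of the gap function

$$\varphi(x)=\max_{y\in X}G^{\mathrm T}(x)[F(x)-F(y)]\tag{2}$$

in trust regions. Their method evaluates both $G$ and $F$. Its convergence is proved under the assumption that the stationary points of $\varphi$ in the initial level set are solutions.

This paper treats the case in which a monotone representation (1) exists but is not available. Let $N$ players minimize the losses

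$$f_i(x)=\ell_i(F_1(x_1),\dots,F_N(x_N)),\tag{3}$$

where the game with the losses $\ell_i$ is monotone. Its equilibria are the solutions to an inequality of form (1). If only the $f_i$ and their gradients can be computed, then the problem is nonconvex and nonmonotone, function (2) cannot be evaluated, and points cannot be averaged in the variables $F(x)$.

Games (3) are called hidden monotone. The closest work is that of Sakos et al. [3], whose method uses the Jacobi matrices of the $F_i$. Without strong monotonicity, its guarantee concerns a preimage under $F$ of an averaged point. The method in [4] also evaluates $F$. For unknown $F$, polynomial bounds are available for one player (see [5]) and for two-player zero-sum games with gradient dominance (see [6]); for continuous-time results, see [7]. The methods for nonmonotone inequalities in [8, 9] impose their conditions in the original variables. With no structure at all, a Lipschitz variational inequality on the unit ball of $\mathbb R^n$ requires $2^{\Omega(n)}$ evaluations even for a fixed accuracy (see [10]).

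We show that **the mappings $F_i$ need not be known** for any number of players and any monotone game that satisfies the smoothness and regularity conditions (A1)–(A3) below. A point with $\varphi(x)\le\varepsilon$ is found with a number of evaluations that does not depend on the dimensions (Theorem 3). To our knowledge, no bound subexponential in the dimension was known for this class. The $F_i$ need not be injective. The bound is exponential in a high power of $1/\varepsilon$, so it is a statement about complexity rather than a practical recommendation.

The main tool is a chain of trust regions whose centers move on different time scales (Theorem 1). The hierarchy of time scales and its telescoping analysis come from the swap regret algorithms in [11, 12]. Those algorithms need a no-regret method on the whole strategy set. We confine each level to a neighborhood of the preceding one, after which weak convexity suffices and all small deviations are controlled at once. Particular families of small deviations were treated in [13, 14]. The same tool solves games with an unknown Minty kernel (Theorem 2), and for these games we prove an exponential lower bound (Theorem 4). For hidden monotone games, the existence of a bound polynomial in $1/\varepsilon$ remains open.

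## 1. NOTATION AND DEFINITIONS

Norms are Euclidean, and $B_r(y)$ is the closed ball of radius $r$ about $y$. For $x=(x_1,\dots,x_N)$, the vector $x_{-j}$ is obtained by deleting $x_j$, and $\nabla_j$ is the gradient with respect to the $j$th block. When necessary, a block is extended by zeros to a full vector.

All distributions of the players' variables have finite support. If $\nu=\nu_1\times\dots\times\nu_N$, then $\nu_{-j}$ is the product of the factors other than $\nu_j$. A distribution written in place of an argument means that the expectation is taken. A point is identified with the distribution concentrated at it.

A number $K\ge1$ bounds the data. The letter $C$ denotes various positive quantities bounded by fixed polynomials in $N$ and $K$, and $O(a)$ denotes a quantity of norm at most $Ca$. In particular, $C$ never depends on the dimensions.

We use a quantitative form of weak convexity (see [15]).

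**Definition.** A function $g$ on a convex set $Y$ is called $\Lambda$-weakly convex if vectors $g'(y)$ are given such that $\|g'(y)\|\le\Lambda$ and

$$g(z)\ge g(y)+g'(y)^{\mathrm T}(z-y)-\tfrac{\Lambda}{2}\|z-y\|^2\quad\forall y,z\in Y.$$

## 2. VARIATIONAL-LIKE INEQUALITIES FOR GAMES

Let $N\ge2$ and $X=X_1\times\dots\times X_N$, where the $X_i\subset\mathbb R^{n_i}$ are convex compact sets of diameter at most $K$. For game (3), put

$$U_i=F_i(X_i)\subset\mathbb R^{m_i},\qquad U=U_1\times\dots\times U_N,$$

$$F=(F_1,\dots,F_N),\qquad Q=(\nabla_1\ell_1,\dots,\nabla_N\ell_N),\qquad G=Q\circ F.$$

We make the following assumptions.

**(A1)** Each $U_i$ is convex and has diameter at most $K$. The mapping $F_i$ is $K$-Lipschitz. For any $x_i\in X_i$ and $w\in U_i$, there is $y\in X_i$ with $F_i(y)=w$ and $\|y-x_i\|\le K\|w-F_i(x_i)\|$.

**(A2)** The $\ell_i$ are twice continuously differentiable near $U$, and $Q$ is monotone:

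$$[Q(u)-Q(v)]^{\mathrm T}(u-v)\ge0\quad\forall u,v\in U.$$

On $U$, the norms of $Q$ and $\nabla Q$ and the Lipschitz constant of $\nabla Q$ are at most $K$.

**(A3)** The $f_i$ are differentiable near $X$. On $X$, the norms and the Lipschitz constants of their gradients are at most $K$.

For example, (A1) holds for a bi-Lipschitz mapping onto a convex set. The method knows $K$ and the sets $X_i$. One *evaluation* returns all $f_i(x)$ and $\nabla f_i(x)$ at a point $x\in X$.

By monotonicity, $\ell_j$ is convex in $u_j$. Hence,

$$f_j(x)-f_j(y,x_{-j})\le G_j^{\mathrm T}(x)[F_j(x_j)-F_j(y)]\quad\forall y\in X_j.\tag{4}$$

Thus, the solutions to (1) are the Nash equilibria. If $\varphi(x)\le\varepsilon$, then the gains of all players from their best unilateral deviations add up to at most $\varepsilon$. Since $Q$ is continuous and $U$ is convex and compact, there is $u^*\in U$ with $Q^{\mathrm T}(u^*)(w-u^*)\ge0$ for all $w\in U$ (see [16]).

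We extend the gap function to product distributions by setting

$$\varphi_j(x_j,\nu_{-j})=\max_{w\in U_j}G_j^{\mathrm T}(x_j,\nu_{-j})[F_j(x_j)-w]\ge0,$$

$$\varphi(\nu)=\sum_j\mathbb E_{x_j\sim\nu_j}\varphi_j(x_j,\nu_{-j}).$$

For a single point, this agrees with (2).

## 3. LOCAL ESTIMATES OF THE GAP FUNCTION

Fix $v\in U$ and $0<r\le1$, and put $s=r/K^2$. By (A1), there are mappings $T_i:X_i\to X_i$ such that

$$F_i(T_ix_i)=F_i(x_i)+s[v_i-F_i(x_i)],\qquad\|T_ix_i-x_i\|\le r.\tag{5}$$

We choose $T_i$ to depend on $v$ only through $v_i$. These mappings occur only in the proofs. For $u=F(x)$ and $\xi=u-v$, condition (A2) gives

$$f_i(x)-f_i(T_ix_i,x_{-i})\ge sQ_i^{\mathrm T}(u)\xi_i-Cs^2.\tag{6}$$

Now let $i\ne j$, $r\le\rho\le1$, and $y\in X_j\cap B_\rho(x_j)$. Put $d_j=u_j-F_j(y)$ and $J=\nabla Q(u)$. For a function $h$, consider the mixed difference

$$\Delta_{ij}h=h(x)-h(T_ix_i,x_{-i})-h(y,x_{-j})+h(T_ix_i,y,x_{-ij}).$$

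For $h=f_j$ or $h=f_i$, it is the integral of a mixed derivative of $\ell_j$ or $\ell_i$ over the rectangle in $U$ with the sides $-s\xi_i$ and $-d_j$. These derivatives are blocks of $\nabla Q$. Therefore,

$$\Delta_{ij}f_j=s\,d_j^{\mathrm T}J\xi_i+O(s\rho^2),\qquad
\Delta_{ij}f_i=s\,d_j^{\mathrm T}J^{\mathrm T}\xi_i+O(s\rho^2).\tag{7}$$

In particular, both differences are $O(s\rho)$.

Let $\sigma_j^\rho(x_j,\nu_{-j})$ minimize the linear function $y\mapsto y^{\mathrm T}\nabla_jf_j(x_j,\nu_{-j})$ on $X_j\cap B_\rho(x_j)$. The gain from this trust region step is

$$I_j^\rho(x_j,\nu_{-j})=f_j(x_j,\nu_{-j})-f_j(\sigma_j^\rho(x_j,\nu_{-j}),\nu_{-j}).$$

Unlike the gap, it can be computed.

**Lemma 1.** *For $0<\rho\le1$, we have*

$$\rho\,\varphi_j(x_j,\nu_{-j})\le K^2I_j^\rho(x_j,\nu_{-j})+C\rho^2.$$

**Proof.** Let $v_j$ attain the maximum defining $\varphi_j$, and take $r=\rho$ in (5). On the trust region, $f_j(\cdot,\nu_{-j})$ differs from its linearization by at most $K\rho^2/2$. Hence,

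$$f_j(\sigma_j^\rho,\nu_{-j})\le f_j(T_jx_j,\nu_{-j})+K\rho^2.$$

It remains to apply the expectation of (6). ∎

The next lemma replaces strong monotonicity. It describes $Q$ along segments on which the monotonicity inequality is nearly an equality.

**Lemma 2.** *Let $u,v,w\in U$ and $0<\rho\le1$. Put*

$$\xi=u-v,\quad d=u-w,\quad J=\nabla Q(u),\quad\omega=[Q(u)-Q(v)]^{\mathrm T}\xi\ge0.$$

*If $\|d\|\le NK\rho$, then*

$$d^{\mathrm T}(J+J^{\mathrm T})\xi\le\omega/\rho^2+C\rho^2,\tag{8}$$

$$d^{\mathrm T}J\xi\ge[Q(u)-Q(v)]^{\mathrm T}d-\omega/\rho-C\rho^2.\tag{9}$$

**Proof.** At each point of $U$, the quadratic form of $\nabla Q$ is nonnegative on the linear span of $U-U$. The function

$$a(t)=\xi^{\mathrm T}\nabla Q(u-t\xi)\xi$$

is thus nonnegative and $C$-Lipschitz on $[0,1]$, and its integral is $\omega\le C$. Consequently, $a(0)\le\omega/t+Ct$ for $0<t\le1$, whence $a(0)\le C\sqrt\omega$. By the Cauchy–Schwarz inequality for $J+J^{\mathrm T}$, the left-hand side of (8) is at most $C\rho\omega^{1/4}$. Young's inequality now gives (8).

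To prove (9), put $e=d-\rho\xi$ and

$$z=u-\rho\xi-\rho e=(1-\rho)[(1-\rho)u+\rho v]+\rho w\in U.$$

Add the monotonicity inequalities for the pairs $(u,z)$ and $(v,z)$ with the weights $1-\rho$ and $\rho$. After division by $\rho$, we obtain

$$(1-\rho)\omega+[(1-\rho)Q(u)+\rho Q(v)-Q(z)]^{\mathrm T}e\ge0.$$

Here, $e=O(\rho)$ and $Q(z)=Q(u)-\rho J\xi+O(\rho^2)$. For $R=J\xi-Q(u)+Q(v)$, it follows that

$$R^{\mathrm T}e\ge-(1-\rho)\omega/\rho-C\rho^2.$$

Moreover, $R^{\mathrm T}\xi=\xi^{\mathrm T}J\xi-\omega\ge-\omega$. Since $d=e+\rho\xi$ and $(1-\rho)/\rho+\rho\le1/\rho$, inequality (9) follows. ∎

## 4. THE METHOD OF NESTED TRUST REGIONS

We first describe the actions of one player. Let $Y$ be a convex compact set of diameter at most $K$. At iteration $t$, the player announces a distribution on $Y$ and then receives a $\Lambda$-weakly convex function $g_t$. This function may depend on the announced distribution.

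### Algorithm Initialization

Choose $y^0\in Y$ and an integer $M\ge2$. Put $r=M^{-1/2}$ and $y^1=\dots=y^M=y^0$. For each $k=0,\dots,M$, divide the iterations $t=1,\dots,M^M$ into consecutive *$k$-blocks* of length $M^{M-k}$.

### Algorithm Iteration

**Step 1.** Announce the uniform distribution $\nu_t$ on the list $y^0,\dots,y^{M-1}$.

**Step 2.** Receive $g_t$ and compute $g_t'(y^k)$ for $k=1,\dots,M$. If $t=M^M$, stop.

**Step 3.** Let $k\ge1$ be the least index for which a $k$-block ends at $t$. Let $p$ be the mean of the vectors computed at $y^k$ during this block. Replace $y^k$ by the projection of $y^k-r^2p/\Lambda$ onto $Y\cap B_r(y^{k-1})$. Set $y^l=y^k$ for all $l>k$, and pass to the next iteration.

**Theorem 1.** *For every mapping $T:Y\to Y$ with $\|Ty-y\|\le r$ for all $y$,*

$$M^{-M}\sum_t\mathbb E_{y\sim\nu_t}[g_t(y)-g_t(Ty)]\le\Lambda(K+2)^2r^2.$$

**Proof.** Fix a $(k-1)$-block. Throughout this block, $y^{k-1}$ is constant, and hence so is $z=Ty^{k-1}\in Y\cap B_r(y^{k-1})$. The point $y^k$ takes $M$ successive values $w_1=y^{k-1},w_2,\dots,w_M$. Denote the corresponding mean vectors by $p_1,\dots,p_M$, and put $h=r^2/\Lambda$.

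Define $w_{M+1}$ by one more projection step. Projection does not increase the distance to $z$, so

$$\|w_{l+1}-z\|^2\le\|w_l-z\|^2-2hp_l^{\mathrm T}(w_l-z)+h^2\Lambda^2.$$

Summation yields

$$\frac1M\sum_lp_l^{\mathrm T}(w_l-z)\le\frac{r^2}{2hM}+\frac{h\Lambda^2}{2}=\Lambda r^2.$$

We have $\|w_l-z\|\le2r$. By weak convexity, the mean of $g_t(y^k)-g_t(Ty^{k-1})$ over the block is therefore at most $3\Lambda r^2$. The same holds for the mean over all iterations.

Finally,

$$\mathbb E_{\nu_t}[g_t(y)-g_t(Ty)]
=\frac{g_t(y^0)-g_t(y^M)}{M}+\frac1M\sum_{k=1}^M[g_t(y^k)-g_t(Ty^{k-1})].$$

The first term is at most $\Lambda(K+K^2/2)r^2$, which proves the assertion. ∎

Suppose that all $N$ players run the algorithm simultaneously, with the same $M$ and with $\Lambda=3NK$. From now on, $\nu_t$ denotes the product of their distributions, and $g_{it}$ is the function received by player $i$. Let $\overline{\mathbb E}$ denote averaging over $t$ and over $x\sim\nu_t$. Theorem 1 gives

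$$\overline{\mathbb E}\sum_i[g_{it}(x_i)-g_{it}(T_ix_i)]\le Cr^2\tag{10}$$

for any mappings $T_i:X_i\to X_i$ that move points by at most $r$.

As a first application, consider a game that need not have form (3). Put $V=(\nabla_1f_1,\dots,\nabla_Nf_N)$. The inequalities in [2] replace $y-x$ by a kernel $\eta(y,x)$. Suppose that a strong Minty condition holds for some separable kernel. That is, there exist $x^*\in X$, $\mu>0$, and mappings $\eta_i(x_i)=\eta_i(x_i^*,x_i)$ such that

$$x_i+\eta_i(x_i)\in X_i,\qquad
\sum_iV_i^{\mathrm T}(x)\eta_i(x_i)\le-\mu\|x-x^*\|^2\quad\forall x\in X.\tag{11}$$

For continuous $V$, the point $x^*$ is then the only solution to the variational inequality with the mapping $V$ on $X$.

**Theorem 2.** *Let the norm and the Lipschitz constant of $V$ on $X$ be at most $K$, and let (11) hold. Without knowing the $\eta_i$, one can find a point within distance $\varepsilon$ of $x^*$ by at most $CM^{M+N}$ evaluations of $V$, where $M=\lceil C/(\mu\varepsilon^2)\rceil^2+1$.*

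**Proof.** Take $g_{it}=f_i(\cdot,(\nu_t)_{-i})$ and $T_ix_i=x_i+(r/K)\eta_i(x_i)$. Inequalities (10) and (11), together with the Lipschitz condition, give

$$(r/K)\,\mu\,\overline{\mathbb E}\|x-x^*\|^2\le Cr^2.$$

Return $\overline{\mathbb E}x$. Each iteration uses at most $NM^N$ evaluations. ∎

## 5. SOLUTION OF THE MONOTONE INEQUALITY

We return to assumptions (A1)–(A3). Deviations toward a solution are a known tool for studying correlated equilibria of monotone games (see [17]). Without strong monotonicity, however, they do not locate an equilibrium. In a bilinear game, for instance, only the mean of $F(x)$ need be close to a solution, and this mean is unavailable.

We therefore run the algorithm twice, with auxiliary losses. Fix an integer $q\ge2$.

### The First Stage: A Mixed Equilibrium

Put $\rho=q^{-6}$ and $M=\rho^{-8}$, so that $r=\rho^4$. At iteration $t$, write $\nu=\nu_t$ and $\sigma_j=\sigma_j^\rho(x_j,\nu_{-j})$. Player $i$ receives

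$$g_{it}(x_i)=\mathbb E_{x_{-i}\sim\nu_{-i}}\Big\{f_i(x)+\frac{\rho^2}{5}\sum_{j\ne i}\big[(f_j-f_i)(x)-(f_j-f_i)(\sigma_j,x_{-j})\big]\Big\}.$$

For $j\ne i$, the point $\sigma_j$ does not depend on the argument $x_i$. Hence, $g_{it}$ is $3NK$-weakly convex by (A3). The added term extracts the skew part of $\nabla Q$, as does the gradient adjustment in [18].

Let $\bar\nu$ be a distribution among the $\nu_t$ with the least value of

$$I(\nu)=\sum_j\mathbb E_{x_j\sim\nu_j}I_j^\rho(x_j,\nu_{-j}).$$

**Lemma 3.** *We have $\varphi(\bar\nu)\le Cq^{-6}$.*

**Proof.** Use mappings (5) with $v=u^*$. For $x$ in the support of $\nu_t$, put

$$u=F(x),\quad\xi=u-u^*,\quad w=(F_j(\sigma_j))_{j=1}^N,\quad d=u-w,\quad\alpha=Q^{\mathrm T}(u)\xi.$$

In the notation of Lemma 2, $\alpha=\omega+Q^{\mathrm T}(u^*)\xi$, and both terms are nonnegative. Furthermore,

$$Q^{\mathrm T}(u^*)d=Q^{\mathrm T}(u^*)\xi+Q^{\mathrm T}(u^*)(u^*-w)\le\alpha.$$

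Since $J-J^{\mathrm T}=2J-(J+J^{\mathrm T})$, Lemma 2 implies that

$$d^{\mathrm T}(J-J^{\mathrm T})\xi\ge2Q^{\mathrm T}(u)d-5\alpha/\rho^2-C\rho^2.\tag{12}$$

The diagonal blocks of $J$ are Hessians and hence are symmetric. Thus, (7) gives

$$\sum_i\sum_{j\ne i}\Delta_{ij}(f_j-f_i)=s\,d^{\mathrm T}(J-J^{\mathrm T})\xi+O(s\rho^2).$$

Combining this with (6) and (12), we obtain

$$\begin{aligned}
\mathbb E_{\nu_t}\sum_i[g_{it}(x_i)-g_{it}(T_ix_i)]
&\ge s\,\mathbb E_{\nu_t}\Big[\alpha+\frac{\rho^2}{5}d^{\mathrm T}(J-J^{\mathrm T})\xi-C\rho^4\Big]\\
&\ge s\Big[\frac{2\rho^2}{5}\mathbb E_{\nu_t}Q^{\mathrm T}(u)d-C\rho^4\Big].
\end{aligned}$$

By (4), $\mathbb E_{\nu_t}Q^{\mathrm T}(u)d\ge I(\nu_t)$. The right-hand side of (10) is at most $Cs\rho^4$. Consequently, the mean of $I(\nu_t)$ is at most $C\rho^2$. Lemma 1 now gives $\varphi(\bar\nu)\le C\rho$. ∎

### The Second Stage: A Single Point

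Restart the algorithm with $\rho=q^{-2}$ and $M=\rho^{-6}$. Now $r=\rho^3$, and Lemma 3 says that $\varphi(\bar\nu)\le C\rho^3$.

At iteration $t$, for each $b_j$ in the support of $\bar\nu_j$, form the list $Y_j(b_j)$. It consists of $b_j$ and the points $\sigma_j^\rho(b_j,x_{-j})$, where $x_{-j}$ ranges over the support of $(\nu_t)_{-j}$. With this list fixed, define, for arbitrary $x_{-j}$,

$$\psi_y=f_j(b_j,x_{-j})-f_j(y,x_{-j}),\qquad
h_j(b_j,x_{-j})=\rho^3\ln\sum_{y\in Y_j(b_j)}e^{\psi_y/\rho^3}.$$

Player $i$ receives

$$g_{it}(x_i)=\mathbb E_{x_{-i}\sim(\nu_t)_{-i}}\mathbb E_{b\sim\bar\nu}
\Big\{f_i(x)+\sum_{j\ne i}\big[f_i(b_j,x_{-j})+\rho h_j(b_j,x_{-j})\big]\Big\}.\tag{13}$$

Thus, the players also take part in the $N$ games in which one of them is frozen at $\bar\nu_j$. The term $h_j$ penalizes them if the frozen player wishes to move.

Put $\lambda_y=e^{(\psi_y-h_j)/\rho^3}$. These weights sum to one and are the partial derivatives of $h_j$ with respect to the $\psi_y$. Since $h_j$ is convex in these quantities, it is $2K$-weakly convex in each $x_i$. Hence, (13) is $3NK$-weakly convex.

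The list has at most $M^{N-1}+1$ entries, so the logarithm of its length is at most $C/\rho$. For $x$ in the support of $\nu_t$, we therefore have

$$h_j\ge\max\{0,I_j^\rho(b_j,x_{-j})\},\qquad
\sum_y\lambda_y\psi_y\ge h_j-C\rho^2.\tag{14}$$

**Lemma 4.** *The support of some $\nu_t$ of the second stage contains a point $x$ such that*

$$\sum_j\Big[f_j(x)-\min_{y\in X_j}f_j(y,x_{-j})\Big]\le Cq^{-2}.$$

**Proof.** We apply (10) to mappings (5) with $v=F(b)$ and average over $b\sim\bar\nu$. In the term of (13) indexed by $i\ne j$, the frozen variable belongs to player $j$, whereas $T_i$ depends only on $b_i$. Since $\bar\nu$ is a product, the same random vector $b$ can serve both purposes.

We will repeatedly use the following consequence of the definition of $\varphi(\bar\nu)$. If $w_j\in U_j$ depends on $b$ only through $b_j$, then

$$\mathbb E_b\,Q_j^{\mathrm T}(v)(w_j-v_j)\ge-\varphi(\bar\nu)\ge-C\rho^3.\tag{15}$$

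Fix $t$ and a point $x$ in the support of $\nu_t$, and put $u=F(x)$. We estimate the changes of the three kinds of terms in (13).

By (6), the terms $f_i(x)$ contribute at least $s[\alpha(x)-C\rho^3]$ in expectation, where

$$\alpha(x)=\mathbb E_b\,Q^{\mathrm T}(u)(u-v)\ge\mathbb E_b\,Q^{\mathrm T}(v)(u-v)\ge-C\rho^3.\tag{16}$$

Here, we used monotonicity and (15).

Next, fix $j$ and put

$$u^j=(v_j,u_{-j}),\qquad\xi^j=u^j-v,\qquad\omega_j=[Q(u^j)-Q(v)]^{\mathrm T}\xi^j.$$

Apply (6) at $(b_j,x_{-j})$. The terms $f_i(b_j,x_{-j})$, summed over $i\ne j$, contribute at least

$$s\big[\omega_j+Q^{\mathrm T}(v)\xi^j-C\rho^3\big].\tag{17}$$

It remains to consider $h_j$. When $x_i$ is replaced by $T_ix_i$, the quantity $\psi_y$ decreases by $\Delta_{ij}f_j=O(s\rho)$, where the mixed difference is taken at $(b_j,x_{-j})$. The second derivative of $h_j$ in a direction $(\delta\psi_y)_y$ is at most $\rho^{-3}\max_y|\delta\psi_y|^2$. Thus, $h_j$ decreases by at least

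$$\sum_y\lambda_y\Delta_{ij}f_j-Cs^2/\rho.$$

Let $d_y=v_j-F_j(y)$, regarded as a vector in the $j$th block. Summing over $i\ne j$ and using (7), we find that the terms $\rho h_j$ contribute at least

$$s\Big[\rho\sum_y\lambda_yd_y^{\mathrm T}\nabla Q(u^j)\xi^j-C\rho^3\Big].$$

Apply (9) to the points $u^j$, $v$, and $u^j-d_y$. By (4), $Q^{\mathrm T}(u^j)d_y\ge\psi_y$. In view of (14), the last expression is at least

$$s\Big[\rho h_j-\omega_j-\rho\,Q^{\mathrm T}(v)\sum_y\lambda_yd_y-C\rho^3\Big].\tag{18}$$

The terms $\omega_j$ in (17) and (18) cancel. The point $\sum_y\lambda_yF_j(y)\in U_j$ depends on $b$ only through $b_j$. Therefore, (15) bounds the expectations of both terms containing $Q(v)$ from below by $-C\rho^3$.

Put $H_t(x)=\sum_j\mathbb E_bh_j(b_j,x_{-j})\ge0$. Since $r^2\le Cs\rho^3$, inequality (10) now gives

$$\overline{\mathbb E}\,[\alpha(x)+\rho H_t(x)]\le C\rho^3.$$

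Choose $t$ and $x$ for which the bracket is at most its mean. By (16), $\alpha(x)\le C\rho^3$ and $H_t(x)\le C\rho^2$. Then (14) and Lemma 1 yield

$$\sum_j\mathbb E_b\,\varphi_j(b_j,x_{-j})\le C\rho.$$

For any $y_j\in X_j$, add and subtract $f_j(b_j,x_{-j})$ and apply (4) twice. This gives

$$\sum_j[f_j(x)-f_j(y_j,x_{-j})]\le\alpha(x)+\sum_j\mathbb E_b\,\varphi_j(b_j,x_{-j})\le C\rho.\qquad∎$$

### The Output

Among all points in the supports of the second-stage distributions, return a point $\hat x$ with the least value of $\sum_jI_j^{1/q}(x_j,x_{-j})$.

**Theorem 3.** *Under assumptions (A1)–(A3), the method returns a point $\hat x\in X$ with $\varphi(\hat x)\le C/q$. It uses at most*

$$CM^{M+2N},\qquad M=q^{48},$$

*evaluations of the $f_i$ and their gradients. In particular, for $0<\varepsilon\le1$, an $\varepsilon$-solution to VLI$(G,F,X)$, which is also an $\varepsilon$-Nash equilibrium, is found in $\exp(\operatorname{poly}(N,K,1/\varepsilon))$ evaluations. This holds for all dimensions $n_i$ and $m_i$, with no access to $F$, $G$, or the $\ell_i$.*

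**Proof.** The quantity $\sum_jI_j^{1/q}(x_j,x_{-j})$ does not exceed the left-hand side of the inequality in Lemma 4. Its value at $\hat x$ is thus at most $Cq^{-2}$. Lemma 1 with $\rho=1/q$ gives $\varphi(\hat x)\le C/q$.

Each stage has at most $M^M$ iterations, and every individual distribution has at most $M$ atoms. A first-stage iteration uses at most $CM^N$ evaluations. A second-stage iteration involves at most $CM^N$ points $x$, at most $M$ values of each $b_j$, and at most $2M^{N-1}$ entries in each list. It therefore uses at most $CM^{2N}$ evaluations, including those needed to select the output. ∎

Apart from evaluations and elementary operations, the method only requires projection and linear minimization over intersections of the $X_i$ with balls.

## 6. A HARD EXAMPLE

We show that the exponential in Theorem 2 cannot be removed. This is so even for two players whose losses are quadratic in their own variables and for a kernel $\eta(y,x)=F(y)-F(x)$ with linear $F$. The example concerns class (11); it gives no lower bound for class (A1)–(A3).

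The construction combines a randomly rotated chain of coordinates (see [19]), an imitation game (see [20]), and slow convergence of Galerkin approximations for nonsymmetric matrices (cf. [21]).

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every integer $k\ge4$, there is a distribution on two-player games on unit balls of dimension $2^{O(k)}$ that satisfy the assumptions of Theorem 2 with $K=4$ and $\mu=c_0k^{-14}$. On this distribution, any randomized method using fewer than $2^k$ evaluations of $V$ finds a point within distance $1/(42k)$ of $x^*$ with probability at most $1/3$.*

**Proof.** *The matrix.* Put $n=2^k$, $\delta=1/k$, $\beta=1/2-\delta$, and

$$A_{il}=\frac{\sin\pi\beta}{\pi(l-i+\beta)},\qquad0\le i,l<n.$$

For $\hat c(t)=\sum_l(-1)^lc_le^{\mathrm ilt}$, direct integration gives

$$y^{\mathrm T}Ac=\frac1{2\pi}\int_{-\pi}^{\pi}\overline{\hat y(t)}\,\hat c(t)e^{\mathrm i\beta t}\,dt.$$

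Hence, $\|A\|\le1$ and $c^{\mathrm T}Ac\ge\cos(\pi\beta)\|c\|^2\ge2\delta\|c\|^2$.

Let $b=(\delta,0,\dots,0)^{\mathrm T}$, and let $P_j$ be the projection onto the coordinates $0,\dots,j$. Denote by $c^j$ the solution to $P_j(Ac-b)=0$ with $P_jc=c$. Then $\|c^j\|\le1/2$.

The function $R(z)=\sum_{l\le j}c_l^j/(l+\beta-z)$ vanishes at $z=1,\dots,j$, and $R(0)=\pi\delta/\sin\pi\beta$. It is therefore a multiple of

$$\prod_{i=1}^j(i-z)\Big/\prod_{l=0}^j(l+\beta-z).$$

Taking the residue at $z=j+\beta$ and using $1+\beta/l\ge(1+1/l)^\beta$, we obtain

$$c_j^j=\frac{R(0)\beta^2}{j+\beta}\prod_{l=1}^j\Big(1+\frac\beta l\Big)^2
\ge\frac{\pi\delta}{16}(j+1)^{-2\delta}>\frac\delta{21}.\tag{19}$$

Put $\tau=\delta^2/63$, and let $c_{\ge j}$ be the part of $c$ with indices at least $j$. If $c_{\ge j}=0$, then

$$\|P_j(Ac-b)\|\ge2\delta\|c-c^j\|\ge6\tau.\tag{20}$$

*The truncated mapping.* Let $d=n+\lceil3n^3/\tau^2\rceil$. Let the columns $z_0,\dots,z_{n-1}$ of $Z$ form a uniformly random orthonormal system in $\mathbb R^d$. Put

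$$z^*=Zc^{n-1},\qquad B=ZAZ^{\mathrm T}+I-ZZ^{\mathrm T},\qquad\zeta(x)=B(x-z^*).$$

The matrix $B$ satisfies the same two bounds as $A$.

For $x$ in the unit ball of $\mathbb R^d$, define $c=Z^{\mathrm T}x$ and

$$a_i=\operatorname{sign}(c_i)\max\{|c_i|-\tau/\sqrt n,\,0\},$$

$$\chi_0=1,\qquad\chi_i=\min\{1,\|a_{\ge i-1}\|/\tau\}\quad(1\le i\le n),$$

$$\tilde c=a+\chi_n(c-a),\qquad
W(x)=\sum_{i<n}\chi_i\,(A\tilde c-b)_i\,z_i+\chi_n(x-Zc).$$

Both $\|a-c\|$ and $\|\tilde c-c\|$ are at most $\tau$. The $\chi_i$ are $(1/\tau)$-Lipschitz in $x$, the vector $\tilde c$ is $3$-Lipschitz, and $\|A\tilde c-b\|\le5/4$. Hence, $W$ has the Lipschitz constant $L=3/\tau$.

If $\chi_n=1$, then all $\chi_i=1$ and $W(x)=\zeta(x)$. In particular, $W(z^*)=0$ by (19). We claim that

$$W^{\mathrm T}(x)\zeta(x)\ge3\tau^2\|x-z^*\|^2.\tag{21}$$

For $\chi_n=1$, this follows from $\|\zeta(x)\|\ge2\delta\|x-z^*\|$. Otherwise, let $j\le n-1$ be the least index with $\|a_{\ge j}\|<\tau$. Then $\chi_0=\dots=\chi_j=1$ and $\|c_{\ge j}\|\le2\tau$. By (20),

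$$S=\Big(\sum_{i<n}\chi_i(Ac-b)_i^2\Big)^{1/2}\ge4\tau.$$

Consequently, $W^{\mathrm T}\zeta\ge S^2-\tau S\ge12\tau^2$, which proves (21).

*The game.* Put $\gamma=\delta\tau^2/L^2$. On two unit balls, consider

$$f_1=\tfrac12\|x_1-x_2\|^2,\qquad f_2=f_1+\gamma W^{\mathrm T}(x_1)x_2.$$

The norm and the Lipschitz constant of $V$ are at most $4$. Take $x^*=(z^*,z^*)$ and $\eta_i(x_i)=-\delta\zeta(x_i)$. These displacements are feasible, because $Bz^*=\delta z_0$ and hence

$$\|x_i-\delta\zeta(x_i)\|\le\sqrt{1-3\delta^2}+\delta^2\le1.$$

Write $D_1=\|x_1-z^*\|$ and $D_2=\|x_1-x_2\|$. By (21),

$$\begin{aligned}
\sum_iV_i^{\mathrm T}(x)\zeta(x_i)
&\ge2\delta D_2^2+3\gamma\tau^2D_1^2-\gamma LD_1D_2\\
&\ge\delta D_2^2+2\gamma\tau^2D_1^2
\ge\frac{\gamma\tau^2}{2}\|x-x^*\|^2.
\end{aligned}$$

Thus, (11) holds with $\mu=\delta\gamma\tau^2/2=c_0k^{-14}$.

*The number of evaluations.* Fix the random choices of the method. We may assume that it makes $n-1$ queries and returns a feasible point. Denote the first player's components of the queries by $x^0,\dots,x^{n-2}$ and that of the output by $x^{n-1}$.

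Consider an auxiliary run in which query $t$ is answered with $a_i$ replaced by zero for all $i\ge t$. Then $\chi_i=0$ for $i>t$, so the answer involves only $z_0,\dots,z_t$. By induction, $x^t$ depends only on $z_0,\dots,z_{t-1}$. Therefore,

$$\mathbb E(z_i^{\mathrm T}x^t)^2\le\frac1{d-n}\qquad(i\ge t).$$

By Markov's inequality and the choice of $d$, all the inequalities $|z_i^{\mathrm T}x^t|\le\tau/\sqrt n$ with $i\ge t$ hold simultaneously with probability at least $2/3$. On this event, the auxiliary run coincides with the true one, and (19) gives

$$\|x^{n-1}-z^*\|\ge\frac\delta{21}-\frac\tau{\sqrt n}>\frac1{42k}.\qquad∎$$

In this example, $\mu\varepsilon^2$ is of order $k^{-16}$. Thus, for two players and $K=4$, the best dimension-independent bound for class (11) in terms of $1/(\mu\varepsilon^2)$ is exponential in a power of this quantity. Up to a logarithmic factor, the power lies between $1/16$ and $2$.
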